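# Optimal Priority Rules for a Class of Noncommutative Restless Bandits, with an Application to Classifying Switching Targets in White Noise

Claude

*Autonomous unpublished manuscript*

We give single-arm conditions under which a priority rule that passes a last-stage test is optimal at every stage of a restless bandit problem. The arms are identical and their controlled moves are to neighboring states. Any number of arms may be selected, and the controlled and uncontrolled transitions need not commute.

The main application concerns independent targets that switch between two classes at a common, symmetric rate. They are observed in continuous time, through white noise, by several sensors of unequal quality. Assigning the better sensors to the less confidently classified targets is exactly optimal. At every time, it minimizes the number of classification errors in the stochastic order, as well as the expected entropy and mean square error. The corresponding statement for discrete looks is false.

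For rested arms and one sensor, we also prove that the myopic rule is optimal at every horizon when the common transition law is stochastically monotone and the reward is monotone.

## 1. INTRODUCTION

A surveillance system may have to report which vehicles are moving, or which emitters are on, using fewer sensors than there are targets. Its measurements are noisy, and what it has learned goes stale. Scheduling the sensors is a Markov decision problem (MDP) of restless bandit type [19]: each target, or arm, has an information state that changes whether or not it is observed.

Exact solutions are scarce. Index rules solve discounted problems with rested arms [5], but restless bandits are PSPACE-hard in general [15]. The main guarantees for index rules are asymptotic in the number of arms [7], [18]. Myopic rules are exactly optimal in certain channel access problems with perfect sensing [1], and under further restrictions with imperfect sensing [13]; see [14] for a survey. For Kalman filters, whose error variances evolve deterministically, there are results on greedy scheduling [6], tight relaxations [12], and indexability [4]. Exact rank-based rules for noisy learning are known for a static search problem [3] and for a majority decision among three rested diffusions [8].

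Our starting point is the work of Washburn and Schneider [17]. They proved that a terminally optimal strategy is optimal if its decisions can be deferred and the transitions commute. They deduced that a single binary sensor should examine the least certain of several static, initially undecided objects. They asked whether the method extends to more general sensor management problems. Commutativity is the obstacle when classes change, because looking and then waiting leaves less information than waiting and then looking.

This paper replaces commutativity by a weighted commutation relation and allows several sensors (Theorem 1). We use this to solve the classification problem for symmetrically switching targets in white noise (Theorem 3 and Corollary 1). There is no restriction on the number of targets, the sensor qualities, the common switching rate, or the horizon. We know of no earlier exact solution to this problem, even for two targets and one sensor. A separate argument removes deferrability for monotone rested arms (Theorem 2).

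The proofs build on the interchange argument of [17] and on the practice of propagating inequalities through a dynamic programming operator [10]. They also use the pairing of crossing paths from [9] and Markov chain approximation [11].

Section 2 states the general conditions, Section 3 treats the white noise model, and Section 4 gives the classification result and a counterexample. The main proofs are in the Appendix.

## 2. SUFFICIENT CONDITIONS

There are $n$ arms, each with state space $S=\{0,\dots,N\}$ or $S=\{0,1,\dots\}$. Lower states have higher priority. Transition matrices have finitely supported rows.

At stage $t=0,\dots,T-1$, the controller selects $m(t)\le n$ distinct arms. The numbers $m(t)$ may be fixed, or may be independent random variables revealed before each selection. The selected arms move independently according to a matrix $P^{(t)}$. Then, if $t<T-1$, all arms move independently according to $Q^{(t)}$. The objective is the expected value of a terminal reward $R:S^n\to\mathbb R$.

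Write $x^{i\to b}$ for $x$ with its $i$th coordinate replaced by $b$. For a matrix $P$, put

$$P_iV(x)=\sum_bP(x_i,b)V(x^{i\to b}),\qquad P_J=\prod_{i\in J}P_i .$$

**DEFINITION 1** A function $V$ on $S^n$ is **$P$-ordered** if it is invariant under permutations of the coordinates and

$$P_iV(x)\ge P_jV(x)\ge V(x)\qquad\text{whenever }x_i\le x_j. \tag{1}$$

For the terminal reward, this says that a last look never hurts and is worth more at a lower state.

**DEFINITION 2** A matrix $P$ is **local** if $P(a,b)=0$ for $|a-b|>1$. A local matrix is **noncrossing** if, for all $a$,

$$P(a,a)P(a+1,a+1)\ge P(a,a+1)P(a+1,a). \tag{2}$$

A matrix $Q$ is **TP2** if $Q(x,a)Q(y,b)\ge Q(x,b)Q(y,a)$ whenever $x<y$ and $a<b$.

**DEFINITION 3** The transitions **commute with decreasing weights** if, for each $t<T-1$, there is a nonincreasing function $\rho_t\ge0$ on $S$ such that

$$(P^{(t)}-I)\,Q^{(t)}=\operatorname{diag}(\rho_t)\,Q^{(t)}\,(P^{(t+1)}-I). \tag{3}$$

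Thus, taking a look one stage earlier multiplies its effect by a factor that is larger for arms of higher priority.

**THEOREM 1** *Suppose that*

1. *$R$ is $P^{(T-1)}$-ordered;*
2. *each $P^{(t)}$ is local, and is noncrossing if $m(t)$ can exceed one;*
3. *each $Q^{(t)}$ is TP2, and the transitions commute with decreasing weights.*

*Then selecting $m(t)$ lowest arms is optimal at every stage and in every state.*

**REMARK 1** With time-invariant matrices, the controlled and uncontrolled transitions are $PQ$ and $Q$. They commute when $\rho\equiv1$. The case $Q=I$, $m=1$ contains the binary classification result of [17], although Theorem 1 does not contain the abstract MDP theorem of that paper.

**REMARK 2** The weights cannot be allowed to increase. Take $n=T=2$, $m=1$ and $Q^{(0)}=I$. Let $P^{(1)}$ be local, with $N$ absorbing and $P^{(1)}(a,a+1)>0$ for $a<N$. Solve $(P^{(1)}-I)\varphi=1$ on $\{0,\dots,N-1\}$ recursively, and set $R(x)=\varphi(x_1)+\varphi(x_2)$. This reward is ordered. From $(a,b)$ with $a<b<N$, the two possible first decisions give optimal total gains $\rho_0(a)+1$ and $\rho_0(b)+1$. Hence the rule fails whenever $\rho_0(a)<\rho_0(b)$.

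As an illustration, let the state of a track be its number of unexpired detections. A look adds one with probability $d$, and each detection survives a stage independently with probability $s$. The binomial matrix $Q$ is TP2, and $(P-I)Q=sQ(P-I)$. Theorem 1 shows that the tracks with the fewest detections should be observed, for any reward $\sum_i\varphi(x_i)$ with $\varphi$ nondecreasing and concave.

For rested arms and one sensor, jumps of any length can be allowed. Call a kernel $P$ on a Borel subset of $\mathbb R$ **stochastically monotone** if $Pf$ is nondecreasing for every bounded nondecreasing $f$.

**THEOREM 2** *Suppose that one arm is selected at each stage and the others do not move. The selected arm earns $r(x)$ in state $x$ and then moves according to a common stochastically monotone kernel $P$. If $r$ is bounded and nonincreasing, then selecting a lowest arm maximizes the expected total reward, for every $n$ and every finite horizon.*

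An additive terminal reward $\sum_i\varphi(x_i)$ corresponds to $r=P\varphi-\varphi$. The assumption that $r$ is nonincreasing is then exactly terminal optimality.

## 3. APPLICATION TO SENSOR MANAGEMENT PROBLEMS

Target $i$ has a class $Z_i(t)\in\{-1,1\}$. The classes are independent Markov chains, each switching in either direction at rate $\lambda\ge0$.

The sensors have signal-to-noise rates $c_1\ge\dots\ge c_n\ge0$, with zeros standing for absent sensors. The allocation $u(t)$ belongs to the convex hull $\mathbb U$ of the permutations of $c$, so time sharing is allowed. For example, $m$ equal sensors on distinct targets correspond to $c=(1,\dots,1,0,\dots,0)$. The observations are

$$dY_i=u_iZ_i\,dt+\sqrt{u_i}\,dB_i,$$

where the $B_i$ are independent Brownian motions.

Under a nonanticipative schedule, the likelihood factors over the targets, so their classes remain conditionally independent. The conditional means $X_i(t)$ of $Z_i(t)$ obey the Wonham filter equations [20]

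$$dX_i=-2\lambda X_i\,dt+\sqrt{u_i}\,(1-X_i^2)\,dW_i, \tag{4}$$

where $W$ is an $n$-dimensional Brownian motion. We call $|X_i|$ the **confidence** of target $i$.

We use the weak formulation of the control problem. A **policy** is a filtered probability space carrying $W$, a progressively measurable $\mathbb U$-valued process $u$, and a solution of (4) in $[-1,1]^n$. This includes all nonanticipative schedules, randomized or not.

**DEFINITION 4** A policy is **least-confident-first** if, almost surely, $u(t)$ minimizes $\sum_iu_i|X_i(t)|$ over $\mathbb U$ for almost every $t$. In the absence of ties, it gives the $r$th best sensor to the $r$th least confident target.

**DEFINITION 5** A reward $R\in C^4([-1,1]^n)$ is **smoothly ordered** if it is permutation invariant, is even in each coordinate, and satisfies

$$(1-x_i^2)^2\,\partial_i^2R(x)\ \ge\ (1-x_j^2)^2\,\partial_j^2R(x)\ \ge\ 0\qquad\text{whenever }|x_i|\le|x_j|. \tag{5}$$

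A reward is **admissible** if it is a uniform limit of smoothly ordered rewards.

**THEOREM 3** *Fix any $n$, $\lambda$, $c$ and $X(0)\in(-1,1)^n$.*

*(a) Every least-confident-first policy maximizes $E\{R(X(T))\}$ over all policies, for every $T>0$ and every admissible $R$.*

*(b) Least-confident-first policies exist. Moreover, consider the schedule that assigns the sensors by this rule every $\tau$ time units and holds the assignment in between. Its expected reward converges to the maximum as $\tau\to0$.*

**REMARK 3** The link with (3) is as follows. Waiting replaces $x$ by $\beta x$ for some $\beta\in(0,1]$, while observing has generator $L=\frac12(1-x^2)^2\partial^2$. These operations satisfy

$$L[f(\beta\,\cdot)](x)=\left(\frac{\beta(1-x^2)}{1-\beta^2x^2}\right)^{2}(Lf)(\beta x).$$

The weight on the right is nonincreasing in $|x|$.

## 4. SENSOR MANAGEMENT EXAMPLES

### A. Binary Classification of Switching Targets

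At time $T$, assign each target its more probable class, and let $N_{\rm err}(T)$ be the number of mistakes. Given the observations, this is a sum of independent Bernoulli variables with means $(1-|X_i(T)|)/2$. No other assignment makes any of these means smaller.

**COROLLARY 1** *In the setting of Theorem 3, a least-confident-first policy simultaneously minimizes, for every $T$,*

1. *$\Pr\{N_{\rm err}(T)>k\}$, for every $k$;*
2. *the expected posterior entropy of $(Z_1(T),\dots,Z_n(T))$;*
3. *the mean square error $E\sum_i(Z_i(T)-X_i(T))^2$.*

**REMARK 4** The rule does not depend on $T$. It therefore also minimizes the integrated, discounted and long-run average versions of these criteria. In this model, managing sensors for information and managing them for classification accuracy lead to the same exactly optimal policy.

### B. Classification with Discrete Looks

The white noise assumption cannot simply be dropped. The next example uses the binary sensor of [17] on switching targets.

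**PROPOSITION 1** *Two targets have initial confidences $0.3$ and $0.4$. One sensor takes three looks, each independently wrong with probability $0.45$. Each class switches independently with probability $1/4$ between consecutive looks. Then always observing the less confident target does not minimize the expected number of errors after the third look.*

## 5. CONCLUSION

The question raised in [17] has a positive answer for a class of noncommutative restless bandits with several sensors. That class yields an exact solution for classifying symmetrically switching targets in white noise. We have not characterized all restless bandits with optimal priority rules. In particular, nonidentical targets and unequal switching rates in the two directions are not covered, and Proposition 1 shows that discrete looks can require a different policy.

## APPENDIX. PROOFS OF RESULTS

### A. Proof of Theorem 1

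We show that each half of a dynamic programming step preserves (1).

**LEMMA 1** *Let $P$ be local, and noncrossing if $m\ge2$. Let $V$ be $P$-ordered, and put $G=\max_{|J|=m}P_JV$. Then every set of $m$ lowest arms attains the maximum, and $G$ is $P$-ordered. If $(P_i-I)V\le M$ everywhere for all $i$, the same bound holds for $G$.*

PROOF The case $m=0$ is trivial, so let $m\ge1$. If $j\in J$, $i\notin J$ and $x_i\le x_j$, then replacing $j$ by $i$ changes $P_JV(x)$ by

$$P_{J\setminus\{j\}}(P_i-P_j)V(x)\ge0.$$

Repeated replacements prove the first claim. The function $G$ is permutation invariant. If $J$ is optimal at $x$, then

$$P_iG(x)\ge P_JP_iV(x)\ge P_JV(x)=G(x).$$

Now fix $x$ and an arm $j$. Among the other arms, let $K$ be a set of $m-1$ lowest, and let $l$ be a lowest remaining one. If $m=n$, there is no such arm, and we put $x_l=\infty$. Define $e(b)=j$ for $b\le x_l$, and $e(b)=l$ otherwise. The set $K\cup\{e(b)\}$ is optimal at $x^{j\to b}$, so

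$$P_jG(x)=\sum_bP(x_j,b)\,[P_KP_{e(b)}V](x^{j\to b}). \tag{6}$$

We must show that $P_iG(x)\ge P_jG(x)$ when $x_i<x_j$; ties follow from symmetry. Put $D=(P_i-P_j)V$. This function changes sign when coordinates $i$ and $j$ are exchanged.

*Case 1: $x_j>x_l$.* By locality, $J=K\cup\{l\}$ remains optimal after any move of arm $j$. Hence $P_jG(x)=P_jP_JV(x)$, and

$$P_iG(x)-P_jG(x)\ge P_JD(x).$$

Under $P_J$, coordinate $j$ is fixed and coordinate $i$ rises by at most one. The right side is therefore nonnegative.

*Case 2: $x_j\le x_l$.* Here $i\in K$, so $m\ge2$. Combining (6) with $P_iG\ge P_KP_jP_iV$ gives

$$P_iG(x)-P_jG(x)\ge\sum_{a,b}P(x_i,a)P(x_j,b)\,\big[P_{K\setminus\{i\}}(P_i-P_{e(b)})V\big](x^{i\to a,\,j\to b}).$$

Every contributing term has $a\le x_j\le x_l$. Thus a term is nonnegative if $e(b)=l$ or $a\le b$. By locality, the only other possibility is $x_j=x_i+1$ and $(a,b)=(x_j,x_i)$. That term and the term $(a,b)=(x_i,x_j)$ both have $e(b)=j$. Their sum is

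$$\big[P(x_i,x_i)P(x_j,x_j)-P(x_i,x_j)P(x_j,x_i)\big]\,P_{K\setminus\{i\}}D(x),$$

which is nonnegative by (2). Hence $G$ is ordered.

For the upper bound, it now suffices to consider a lowest arm $j$. Then $G(x)=P_KP_jV(x)$, and (6) gives

$$(P_j-I)G(x)=\sum_bP(x_j,b)\,[P_K(P_{e(b)}-I)V](x^{j\to b})\le M.\qquad\blacksquare$$

**LEMMA 2** *Let $Q$ be TP2, and let $(P-I)Q=\operatorname{diag}(\rho)Q(P'-I)$ with $\rho\ge0$ nonincreasing. If $V$ is $P'$-ordered, then $H=Q_1\cdots Q_nV$ is $P$-ordered.*

PROOF The function $H$ is permutation invariant, and

$$(P_i-I)H(x)=\rho(x_i)E_i(x),\qquad E_i=Q_1\cdots Q_n(P'_i-I)V\ge0.$$

Let $x_i<x_j$ and $D=(P'_i-P'_j)V$. By antisymmetry,

$$Q_iQ_jD(x)=\sum_{a<b}\big[Q(x_i,a)Q(x_j,b)-Q(x_i,b)Q(x_j,a)\big]D(x^{i\to a,\,j\to b})\ge0.$$

Averaging over the other coordinates gives $E_i(x)\ge E_j(x)$. Since $\rho(x_i)\ge\rho(x_j)\ge0$, the lemma follows. $\blacksquare$

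Let $H_t$ be the optimal reward-to-go just after the selected arms move at stage $t$. Then $H_{T-1}=R$, and

$$V_t=E\Big\{\max_{|J|=m(t)}P^{(t)}_JH_t\Big\},\qquad H_{t-1}=Q^{(t-1)}_1\cdots Q^{(t-1)}_nV_t,$$

where the expectation is over $m(t)$. Averages of ordered functions are ordered. The two lemmas therefore show, by backward induction, that $H_t$ is $P^{(t)}$-ordered for every $t$. The first claim of Lemma 1 proves the theorem.

### B. Proof of Theorem 2

We interchange two blocks of plays, as in proofs of the discounted index theorem [5], but compare power series coefficient by coefficient. For monotonicity arguments with two arms and general discounting, see [2].

Use induction on $T$; the case $T=1$ is immediate. Let a lowest arm be in state $k$, and consider starting with another arm, in state $y\ge k$. Define a *block* to be one play of an arm, followed by further plays for as long as its state is strictly below $k$. By induction, an optimal continuation completes the block from $y$ and then plays the block from $k$, as far as time permits.

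It suffices to show that reversing these two blocks does no harm. Both orders finish at the same time and in the same state, so only the rewards within the blocks matter.

For a block with states $X_0=x,X_1,\dots$ and length $\sigma\le\infty$, define the formal power series

$$\mu(x)=\sum_{s\ge0}z^sE\{r(X_s);\,s<\sigma\},\qquad \nu(x)=\sum_{s\ge0}z^s\Pr\{s<\sigma\}.$$

The generating function of $\sigma$ is $1-(1-z)\nu(x)$. Hence the expected stage-by-stage gains from putting the $k$ block first have generating function

$$(1-z)\,[\mu(k)\nu(y)-\mu(y)\nu(k)].$$

The total gain over $T$ stages is the coefficient of $z^{T-1}$ in the bracket.

Since $\nu(k)$ has constant term one, we may put $\gamma=\mu(k)/\nu(k)$ and $f(x)=\gamma\nu(x)-\mu(x)$. The bracket equals $\nu(k)f(y)$. Conditioning on the first move and using $f(k)=0$ gives

$$f(x)=\gamma-r(x)+z\int P(x,dx')\,f(\min\{x',k\}).$$

The constant coefficient of $f(x)$ is bounded and nondecreasing in $x$. By stochastic monotonicity and induction, so is every coefficient. All coefficients vanish at $k$, so those of $f(y)$ are nonnegative. Those of $\nu(k)$ are nonnegative too, and the gain is at least zero.

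### C. Proof of Theorem 3

Optimality is preserved under uniform limits of rewards, so assume that $R$ is smoothly ordered. After rescaling time, we may assume $c_1\le1$.

*Step 1: Removing the drift.* Put $\beta(t)=e^{-2\lambda(T-t)}$ and $\xi_i=\beta X_i$. Then $\xi(T)=X(T)$, and $\xi$ is a martingale with generator $\sum_iu_iA(t,\xi_i)\partial_i^2$, where

$$A(t,s)=\tfrac12\Big[\big(\beta(t)-s^2/\beta(t)\big)^+\Big]^2\le\tfrac12 .$$

For $t\le t'$, write $\beta=\beta(t)\le\beta'=\beta(t')$. Then

$$A(t,s)=\rho(s)A(t',s),\qquad \rho(s)=\left(\frac{\beta'}{\beta}\cdot\frac{\beta^2-s^2}{\beta'^2-s^2}\right)^2\quad(|s|<\beta), \tag{7}$$

with $\rho(s)=0$ for $|s|\ge\beta$. This weight is nonincreasing in $|s|$, and $\rho(0)=(\beta/\beta')^2\le1$.

*Step 2: A lattice problem.* For an integer $N\ge2T$, let $\delta=1/N$, $h=T/N^3$ and $t_k=kh$. Use the states $\{0,\delta,\dots,1\}$, and extend functions of them evenly. Define

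$$\Delta f(s)=\frac{f(s+\delta)-2f(s)+f(s-\delta)}{\delta^2},\qquad P^{(k)}f=f+hA(t_k,\cdot)\,\Delta f .$$

Since $A(t,1)=0$, the state $1$ is absorbing and no value beyond it is needed. The matrix $P^{(k)}$ is local. It moves with probability at most $T/N\le1/2$, so it is noncrossing. By (7), relation (3) holds exactly, with $Q=I$ and weights at most one.

We next correct $R$ slightly so that it is ordered on the lattice. Put $e_i=\Delta_iR-\partial_i^2R$ where $|x_i|\le1-\delta$. Since $R\in C^4$, the functions $e_i$ and $\partial_l^2e_i$ are bounded in absolute value by some $\eta_N\to0$. Evenness gives $|\partial_le_i|\le\eta_N|x_l|$.

Let $0\le x_i\le x_j\le1-\delta$. The value $e_j(x)$ is $e_i$ evaluated with coordinates $i$ and $j$ exchanged, so

$$|e_i(x)-e_j(x)|\le\eta_N(x_j^2-x_i^2).$$

Write $\alpha_i=(1-x_i^2)^2$. Then

$$\alpha_i-\alpha_j=(x_j^2-x_i^2)(2-x_i^2-x_j^2)\ge\alpha_j(x_j^2-x_i^2),$$

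and therefore

$$\alpha_ie_i-\alpha_je_j=(\alpha_i-\alpha_j)e_i+\alpha_j(e_i-e_j)\ge-2\eta_N(\alpha_i-\alpha_j).$$

Set $R^N=R+\eta_N\sum_ix_i^2$, so that $\Delta_iR^N=\partial_i^2R+e_i+2\eta_N$. By (5),

$$\alpha_i\Delta_iR^N\ge\alpha_j\Delta_jR^N\ge0 .$$

If $x_j=1$, the gain from moving arm $j$ is zero, so the ordering holds there too. Thus $R^N$ is $P^{(N^3)}$-ordered. Its one-move gains are at most $hM$, with $M$ independent of $N$.

Put $c_0=1$ and $c_{n+1}=0$. Define $V_{N^3}=R^N$ and

$$V_k=\sum_{m=0}^n(c_m-c_{m+1})\max_{|J|=m}P^{(k)}_JV_{k+1}.$$

Lemmas 1 and 2, together with $\rho\le1$, show that the functions $w_{k,i}=A(t_k,x_i)\Delta_iV_{k+1}$ satisfy

$$M\ge w_{k,i}(x)\ge w_{k,j}(x)\ge0\qquad\text{whenever }|x_i|\le|x_j|. \tag{8}$$

By telescoping,

$$P^{(k)}_JV_{k+1}-V_{k+1}=h\sum_{i\in J}P^{(k)}_{\{j\in J:\,j<i\}}w_{k,i}=h\sum_{i\in J}w_{k,i}+O(h/N),$$

because each arm moves with probability at most $T/N$. Let $(r)$ denote the arm with the $r$th smallest $|x_i|$. We obtain, uniformly in $k$ and $x$,

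$$\frac{V_k-V_{k+1}}h=\sum_rc_r\,w_{k,(r)}+O(1/N). \tag{9}$$

*Step 3: The limit.* Write $d(s)=f(s+\delta)-f(s)$ and $\theta=hA(t_k,\cdot)/\delta^2\le1/4$. The corresponding difference of $P^{(k)}f$ is the convex combination

$$[1-\theta(s)-\theta(s+\delta)]\,d(s)+\theta(s+\delta)\,d(s+\delta)+\theta(s)\,d(s-\delta).$$

Thus the recursion does not increase the Lipschitz constant in any coordinate. By (8) and (9), the $V_k$ are also uniformly Lipschitz in time.

Along a subsequence, the multilinear interpolants of the $V_k$ converge uniformly to a Lipschitz function $V$ on $[0,T]\times[-1,1]^n$, with $V(T,\cdot)=R$. Along a further subsequence, the piecewise constant interpolants of $w_{k,i}$ converge weak-* in $L^\infty$ to functions $w_i$.

Consider the open set

$$\mathcal O=\{(t,x):0<t<T,\ |x_i|<\beta(t)\text{ for all }i\},$$

on which each $A(t,x_i)$ is continuous and positive. Summation by parts against test functions gives $\partial_i^2V=w_i/A(t,x_i)$ in $\mathcal O$. In particular, these derivatives are locally bounded.

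The ranking is locally constant off the null set of ties. Hence (8) and (9) pass to the limit almost everywhere: the $w_i$ are ordered as in (8), and $-\partial_tV=\sum_rc_rw_{(r)}$. By the rearrangement inequality,

$$\Gamma(t,x;u):=-\partial_tV-\sum_iu_iw_i=\sum_rc_rw_{(r)}-\sum_iu_iw_i\in[0,nM] \tag{10}$$

for all $u\in\mathbb U$.

*Step 4: An upper bound for all policies.* Let $V^\varepsilon$ and $\Gamma^\varepsilon$ be the convolutions in $(t,x)$ with a smooth probability density supported in a ball of radius $\varepsilon$, with $u$ held fixed. Since $A$ is continuous and $\partial_i^2V$ is locally bounded,

$$\Big(\partial_t+\sum_iu_iA(t,x_i)\partial_i^2\Big)V^\varepsilon=-\Gamma^\varepsilon(t,x;u)+o(1), \tag{11}$$

uniformly in $u\in\mathbb U$ and on compact subsets of $\mathcal O$.

Under any policy,

$$d(1-X_i^2)=4\lambda X_i^2\,dt-(1-X_i^2)\big[u_i(1-X_i^2)\,dt+2\sqrt{u_i}\,X_i\,dW_i\big].$$

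Thus $1-X_i^2$ dominates a positive stochastic exponential, and $(t,\xi(t))\in\mathcal O$ for $0<t<T$.

Let $\zeta$ be the first time that some $|X_i|$ reaches $1-\eta$, where $\eta>0$ is small. Apply Itô's formula to $V^\varepsilon(t,\xi(t))$ on $[t_1\wedge\zeta,\,t_2\wedge\zeta]$, with $0<t_1<t_2<T$. Take expectations and let $\varepsilon\to0$. Then let $t_1\to0$, $t_2\to T$ and $\eta\to0$. By (10), (11) and the continuity of $V$,

$$E\{R(X(T))\}\le V(0,\xi(0)). \tag{12}$$

By bounded convergence, equality holds if $\Gamma^\varepsilon(t,\xi(t);u(t))\to0$ almost surely for almost every $t$.

*Step 5: Equality for least-confident-first policies.* The occupation times formula [16, Ch. VI] gives $\int1\{Y=0\}\,d\langle Y\rangle=0$ for every continuous martingale $Y$. Apply it to $\xi_i-\xi_j$ and $\xi_i+\xi_j$, for $i\ne j$. Since $A>0$ along the path, it follows that almost surely, for almost every $t$,

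$$|\xi_i(t)|=|\xi_j(t)|\quad\text{implies}\quad u_i(t)=u_j(t)=0. \tag{13}$$

Fix such a time at which $u=u(t)$ also minimizes $\sum_iu_i|\xi_i(t)|$. Then $u$ is a convex combination of minimizing permutations of $c$. Each of these gives every group of tied targets the block of rates belonging to its ranks.

By (13), that block is zero for every group with more than one member. Hence $u_{(r)}=c_r$ for all $r$, however the ties are broken. It follows that $\Gamma(\cdot,\cdot;u)=0$ almost everywhere in a neighborhood of $(t,\xi(t))$. Therefore $\Gamma^\varepsilon(t,\xi(t);u)=0$ for small $\varepsilon$. Equality holds in (12), which proves (a).

*Step 6: Existence and periodic reassignment.* Under the schedule with period $\tau$, put $\Lambda(t)=\int_0^tu\,ds$. The coefficients in (4) are bounded, so the laws of $(X,\Lambda)$ are tight for locally uniform convergence.

In any limit as $\tau\to0$, we have $\Lambda=\int u\,ds$ with $u\in\mathbb U$, because $\mathbb U$ is compact and convex. For continuous $f$, the integrals $\int f(X)\,d\Lambda_i$ depend continuously on $(X,\Lambda)$, since the paths $\Lambda$ are uniformly Lipschitz. Thus, in the limit, the processes $X_i+2\lambda\int X_i\,dt$ are orthogonal martingales with brackets $\int(1-X_i^2)^2u_i\,dt$. They can be represented as in (4) on an enlarged space, so the limit is a policy.

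For each $T$, the functional

$$\sum_i\int_0^T|X_i|\,d\Lambda_i-\int_0^T\min_{v\in\mathbb U}\sum_iv_i|X_i|\,dt$$

is nonnegative, bounded and continuous. Under the periodic schedule its expectation is $O(\sqrt\tau)$, since $X$ moves by $O(\sqrt\tau)$ in mean within a period. It therefore vanishes almost surely in the limit.

Every limit is thus least-confident-first, and is optimal by (a). Since $R$ is bounded and continuous, (b) follows.

### D. Proof of Corollary 1

We show that the three criteria correspond to admissible rewards.

For $\varepsilon>0$, put $s(x)=\sqrt{x^2+\varepsilon^2}$ and $\psi(x)=(s(1)-s(x))/2$. This function is smooth and even, takes values in $[0,1/2]$, and decreases in $|x|$. It converges uniformly to $(1-|x|)/2$ as $\varepsilon\to0$. Direct calculation gives

$$(1-x^2)^2\psi''=-q\psi,\qquad q(x)=\frac{\varepsilon^2(1-x^2)(s(1)+s(x))}{s(x)^3}.$$

The function $q$ is nonnegative and nonincreasing in $|x|$.

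Let $R(x)$ be the probability that independent Bernoulli variables with means $\psi_i=\psi(x_i)$ sum to at most $k$. Given $i\ne j$, let $d_0$ and $d_1$ be the probabilities that the other variables sum to $k$ and $k-1$, respectively. Then

$$(1-x_i^2)^2\partial_i^2R=q(x_i)\big[\psi_i(1-\psi_j)\,d_0+\psi_i\psi_j\,d_1\big].$$

If $|x_i|\le|x_j|$, then $q(x_i)\ge q(x_j)$ and $\psi_i(1-\psi_j)\ge\psi_j(1-\psi_i)$. Thus (5) holds. Letting $\varepsilon\to0$ proves the first claim.

The negative entropy $\varphi$ of one class satisfies $\varphi''(x)=1/(1-x^2)$. For $0<\gamma<1$, the reward $\sum_i\varphi(\gamma x_i)$ is smoothly ordered, because $(1-x^2)^2/(1-\gamma^2x^2)$ decreases in $|x|$. Letting $\gamma\to1$ proves the second claim.

The conditional mean square error is $n-\sum_iX_i^2$, and $\sum_ix_i^2$ satisfies (5). This proves the third claim.

### E. Proof of Proposition 1

Minimizing the expected number of errors is equivalent to maximizing the expected sum of the final confidences. Put $\theta=0.1$. A look changes a confidence $x$ to

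$$X'=\frac{|x\pm\theta|}{1\pm x\theta}\qquad\text{with probability }\frac{1\pm x\theta}2 .$$

Both confidences are halved between looks. We have $EX'=\max\{x,\theta\}$ and

$$F(x,y):=E\max\{X',y\}=\tfrac12\max\{x+\theta,\,y(1+x\theta)\}+\tfrac12\max\{|x-\theta|,\,y(1-x\theta)\}.$$

With one look left, the rule obtains the sum of the two largest of $x$, $y$ and $\theta$. With two looks left and $x\le y$, it therefore obtains $C(x,y)/2$, where

$$C(x,y)=\max\{y,0.2\}+F(x,\min\{y,0.2\}).$$

Looking first at the less confident target leads to $(20/103,\,1/5)$ with probability $0.515$, and to $(10/97,\,1/5)$ otherwise. The mean of $C$ is $0.4235$.

Looking first at the more confident target leads to $(3/20,\,25/104)$ with probability $0.52$, and to $(3/20,\,5/32)$ otherwise. The mean of $C$ is $0.4341575$, which is strictly larger.
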